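# Higher-Type Steerable Features Are Irreplaceable Exactly at Prime Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks (GNNs) propagate steerable features up to some type $L$. A basic question is whether raising $L$ adds expressive power when the feature dimension is fixed and the input has no symmetry. We answer it, up to constant factors, for continuous message passing on graphs whose neighborhoods have no rotational symmetry. If $L$ is a prime power, a two-layer network with a single type-$L$ channel solves a task on $n$-node graphs for which every network of lower type needs depth times feature dimension $\Omega(n/\log L)$. If $L\ge2$ is not a prime power, every network of type $L$ is reproduced exactly by one of type less than $L$, with the same depth and an absolute constant factor more dimensions. Thus the types $2,3,4,5,7,8,9,11,\dots$ give unbounded savings, and the types $6,10,12,14,15,\dots$ do not.

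## 1 Introduction

Models of molecules and materials must respect the symmetries of Euclidean space. Equivariant GNNs do so by storing node features in representations of $\mathrm{SO}(3)$ or $\mathrm{O}(3)$. The highest type $L$ among these features is a main design choice, since it largely determines the cost of a layer. Larger $L$ is often reported to improve accuracy [3; 19]. However, it usually comes with a larger feature dimension, and the gain can disappear when that dimension is controlled [4; 22].

### 1.1 Remarks on earlier studies

Wang et al. [22] propose that the dimension is what matters. They prove that, on full-rank inputs, steerable features of equal dimension carry the same invariant information. They also prove that the corresponding GNNs are equivalent on fully connected graphs. Their conversion between types is discontinuous in general. **They leave open what happens on sparse graphs, what continuity costs, and whether $L=1$ suffices.**

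Other work treats two ends of this question. On symmetric inputs, low-type features lose orientation information [14; 6; 15], because an equivariant map preserves every symmetry of its input (Curie's principle). On the other hand, vector features separate generic connected graphs [20], and all point clouds under all-to-all message passing [11]. Together these results suggest that high types are needed only for symmetric inputs. **They do not compare types at a given feature dimension.**

### 1.2 Our contributions

Let $N$ be the feature dimension that networks of type at most $L'$ need to reproduce every network of type at most $L$ and feature dimension $d$. The depth is kept the same, and the graphs have degree at most $\Delta$ and no rotationally symmetric neighborhood. For $1\le L'<L$, Theorem 3 shows that

$$
N=\begin{cases}\Theta(d+\Delta)&\text{if }(L',L]\text{ contains a prime power},\\ \Theta(d)&\text{otherwise.}\end{cases}
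$$

The constants are absolute, apart from a factor of at most $\log_2L$ in the first lower bound. The result has two main parts.

- **At a prime power, higher type gives an unbounded advantage without any symmetry in the input** (Theorem 1). The lower bound covers every depth and every continuous architecture. On trees of degree three, the gap is exponential in the depth (Corollary 1).
- **At every other $L\ge2$, the highest type can be removed at a constant cost** (Theorem 2). The cost does not depend on $L$, the depth, the degree, or the size of the graph.

## 2 Background

**Steerable vector spaces.** Let $\mathfrak G$ be $\mathrm{SO}(3)$ or $\mathrm O(3)$, and put $\gamma=1$ or $\gamma=2$, respectively. A steerable vector space is a finite-dimensional real representation of $\mathfrak G$. The irreducible representation $V_l$ of $\mathrm{SO}(3)$ has *type* $l$ and dimension $2l+1$. For $\mathrm O(3)$ we allow both parities of each type. A *feature* is a continuous equivariant map into a representation. A feature $h$ *determines* $f$ if $h(x)=h(x')$ implies $f(x)=f(x')$. We write $V^H$ for the subspace fixed by a subgroup $H$.

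**Weights.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The rotations $R_\theta$ about the vertical axis form a group $C_\infty$, with cyclic subgroups $C_n$. The group $D_\infty$ of rotations preserving this axis also contains the half-turns about horizontal axes, which we call *flips*. Let $\mathbb C(w)$ denote $\mathbb C$ with $R_\theta$ acting by $e^{\mathrm iw\theta}$. Under $C_\infty$,

$$V_l=V_l[0]\oplus V_l[1]\oplus\dots\oplus V_l[l],\qquad V_l[0]\cong\mathbb R,\quad V_l[w]\cong\mathbb C(w)\ \ (w\ge1).$$

Hence $\dim V_l^{C_n}=2\lfloor l/n\rfloor+1$, where $\lfloor l/\infty\rfloor=0$. A flip preserves each summand and reflects each plane $V_l[w]$. It negates $V_1[0]$ and fixes $V_2[0]$.

**Geometric graphs.** A geometric graph has positions $\boldsymbol x_i\in\mathbb R^3$, invariant input features $\boldsymbol f_i^{(0)}$, and neighborhoods $\mathcal N_i$. We call it *rotation-free* if, for each node $i$, no nontrivial rotation preserves the multiset $\{\!\{\boldsymbol x_j-\boldsymbol x_i\mid j\in\mathcal N_i\}\!\}$. Almost every embedding of a graph of minimum degree at least two is rotation-free. A *compact family* consists of finitely many underlying graphs, each with a compact set of positions and input features.

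**Geometric GNNs.** We use the model of [14; 22], with aggregation and update merged into one map:

$$\boldsymbol f_i^{(t+1)}=\Phi_t\Big(\boldsymbol f_i^{(t)},\{\!\{(\boldsymbol f_j^{(t)},\boldsymbol x_j-\boldsymbol x_i)\mid j\in\mathcal N_i\}\!\}\Big)\in V^{(t+1)},\qquad 0\le t<T.\tag{1}$$

The argument of $\Phi_t$ is the *view* of node $i$. Each $\Phi_t$ is $\mathfrak G$-equivariant, and is continuous for each number of neighbors. The outputs $\boldsymbol f_i^{(T)}$ are invariant, and a graph-level prediction is any function of them.

The hidden spaces $V^{(1)},\dots,V^{(T-1)}$ have dimensions $d_1,\dots,d_{T-1}$. The *type* of the network is the highest type in a hidden space, and its *feature dimension* is $\max_td_t$.

## 3 Main theory

**Replacing one feature by another.** The following lemma turns a statement about information into a continuous decoder. It also reduces our constructions to $\mathrm{SO}(3)$. All proofs are in Appendix A.

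**Lemma 1.** *Let $X$ be a compact metrizable $\mathfrak G$-space and $f:X\to V$ a $\mathfrak G$-feature. Suppose an $\mathrm{SO}(3)$-feature $h:X\to W$ determines $f$. Then $f=D\circ\tilde h$ for continuous $\mathfrak G$-equivariant maps $\tilde h:X\to\widetilde W$ and $D:\widetilde W\to V$, where $\widetilde W$ has the same types as $W$ and dimension $\gamma\dim W$.*

### 3.1 The advantage of prime-power types

Our task asks for the torsion angle between two asymmetric clusters joined by one edge.

**Theorem 1.** *Let $q=p^\nu$ with $p$ prime and $\nu\ge1$, and let $m\ge1$. There is a compact family of rotation-free radius graphs, labeled $\pm1$, with $4m+4$ nodes, maximum degree $2m+2$, constant input features, and all neighborhoods of full rank, such that:*

1. *A two-layer GNN with sum aggregation and hidden space $V_q$ computes the label exactly, as the sum of its outputs.*
2. *Every GNN of type less than $q$ with $\sum_td_t<m/\nu$ gives identical outputs, node by node, on two graphs of the family with opposite labels.*

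The clusters are parametrized by a sphere on which $C_q$ acts freely. A Borsuk–Ulam theorem gives a parameter at which all features at both ends of the joining edge are symmetric about that edge, although the clusters are not. One cluster can then be twisted without the network noticing.

If we ask only that the whole graph have full rank, as in [22], bounded degree is enough.

**Corollary 1.** *Part 2 of Theorem 1 also holds for a compact family of labeled trees with $4m+4$ nodes, maximum degree three, full rank, and no nontrivial isometry. Their labels are computed by a GNN of type $q$ with feature dimension $2q+5$ and $2\lfloor\log_2(2m+2)\rfloor+1$ layers.*

### 3.2 Removing all other types

**Theorem 2.** *Let $1\le L'<l$, and suppose $(L',l]$ contains no prime power. Let $\mathrm{SO}(3)$ act freely on a compact metrizable space $X$. Then every feature $f:X\to V_l$ is determined by a feature with values in*

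$$V_2^{\oplus2}\oplus V_{L'}^{\oplus4}\oplus(V_1\oplus V_2\oplus V_{L'})^{\oplus53}.$$

*This space has dimension at most $82(2l+1)$.*

The target space does not depend on $X$. The difficulty is that $f(x)$ may have an $n$-fold symmetry with $n>L'$, even though $x$ has none. Such a value has a phase about its axis that no low-type function of $f(x)$ can record. We therefore use $x$ to break the symmetry first. When $n$ has two coprime factors, a fixed number of channels does this continuously on every $X$.

If the dimension may grow with the degree, vector features always suffice.

**Proposition 1.** *Let $X$ be a compact $\mathrm{SO}(3)$-invariant set of views of nodes in rotation-free graphs of degree at most $\Delta$. Every feature on $X$ of dimension $d$ is determined by one with values in $V_0\oplus V_1^{\oplus(d+3\Delta+1)}$.*

### 3.3 Comparing equivariant GNNs of different types

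Fix $L,L',d,\Delta$, and let $N$ be the least integer with the following property. Take any GNN of type at most $L$ and feature dimension at most $d$, and any compact family of rotation-free graphs of degree at most $\Delta$. Then some GNN of the same depth, type at most $L'$, and feature dimension at most $N$ has exactly the same outputs on that family.

**Theorem 3.** *Let $1\le L'<L$, $d\ge2L+1$, and $\Delta\ge2$.*

1. *If $(L',L]$ contains no prime power, then $d\le N\le82\gamma d$.*
2. *If $(L',L]$ contains a prime power $p^\nu$, then*
$$\max\Big\{d,\frac{\Delta-3}{2\nu}\Big\}\le N\le\gamma(3d+9\Delta+4).$$

*In particular, for $L'=L-1$, the dimension $N$ stays bounded as $\Delta\to\infty$ if and only if $L$ is not a prime power.*

**Some remarks.** Theorem 3 shows where the proposal of [22] holds. Up to a constant factor, only the dimension matters when $d\gtrsim\Delta$, or when no prime power is crossed. Otherwise the type matters. The eSCN experiments of [22] use at most 20 neighbors and feature dimensions above 1800, so their parameters lie in the first regime.

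The rotation-free assumption cannot be dropped from part 1. If the two clusters in Theorem 1 are regular $L$-gonal pyramids joined at their apexes, Curie's principle replaces the Borsuk–Ulam step. The twisting argument then defeats all lower types at every dimension.

Our lower bounds are worst-case statements, and give no estimate of the measure of the set on which a network errs. Our upper bounds concern the general layers (1). They limit the types that nodes store and exchange, but not the computation inside a layer. We have not optimized the constant 82.

## 4 Additional related works

**Bounds on the type and the number of channels.** Hordan et al. [13] bound the type sufficient for completeness of TFN and MACE. They also use coaxial regular polygons to prove a lower bound for MACE at bounded depth and correlation order. Lin et al. [15] use Borsuk–Ulam arguments to show that too few channels can obstruct stabilizer-preserving maps. They also show that a multiplicity above the dimension of the data manifold suffices, given the right orbit types. In contrast, the multiplicities in Theorem 2 are independent of the data. Topological obstructions to continuous canonicalization appear in [12].

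**Sources of our tools.** Bounding depth times width by the information crossing a cut follows Loukas [16]. Lemma 2 is a classical kind of Borsuk–Ulam theorem for cyclic $p$-groups; see [21; 17]. The degree-zero maps and the telescope in Lemma 3 go back to Conner and Floyd [7] and Conner and Montgomery [8]. The special role of prime powers is familiar in equivariant topology [2; 18]. Lemma 5 adapts the dimension count of Dym and Gortler [10]. To our knowledge, Theorems 1–3 are new.

## 5 Concluding remarks

On inputs without symmetry, the benefit of type $L$ depends on the prime factorization of $L$. For prime powers, one channel can do work that requires a number of lower-type dimensions proportional to the size of the neighborhood. For all other $L\ge2$, the saving is at most a constant factor. The best such constant, and the necessity of the factor $\nu$ in Theorem 1, remain open.

## References

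[1] M. F. Atiyah. *K-Theory*. Benjamin, 1967.

[2] T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology*, 1992.

[3] S. Batzner et al. E(3)-equivariant graph neural networks for data-efficient and accurate interatomic potentials. *Nature Communications*, 2022.

[4] J. Brandstetter et al. Geometric and physical quantities improve E(3) equivariant message passing. *ICLR*, 2022.

[5] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[6] J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024.

[7] P. E. Conner and E. E. Floyd. On the construction of periodic maps without fixed points. *Proc. AMS*, 1959.

[8] P. E. Conner and D. Montgomery. An example for SO(3). *PNAS*, 1962.

[9] A. Dold. Partitions of unity in the theory of fibrations. *Annals of Mathematics*, 1963.

[10] N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 2025.

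[11] N. Dym, T. Amir, G. C. Dang, and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[12] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[13] S. Hordan, H. Derksen, M. Petrache, and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

[14] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, and P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.

[15] N. Lin, J. Cen, A. Li, W. Huang, and H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010, 2026.

[16] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[17] H. J. Munkholm. On the Borsuk–Ulam theorem for $\mathbb Z_{p^a}$ actions on $S^{2n-1}$ and maps $S^{2n-1}\to\mathbb R^m$. *Osaka J. Math.*, 1970.

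[18] M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.

[19] S. Passaro and C. L. Zitnick. Reducing SO(3) convolutions to SO(2) for efficient equivariant GNNs. *ICML*, 2023.

[20] Y. Sverdlov and N. Dym. On the expressive power of sparse geometric MPNNs. *ICLR*, 2025.

[21] J. W. Vick. An application of K-theory to equivariant maps. *Bull. AMS*, 1969.

[22] S.-H. Wang, Y.-C. Hsu, J. Baker, A. Bertozzi, J. Xin, and B. Wang. Rethinking the benefits of steerable features in 3D equivariant graph neural networks. *ICLR*, 2024.

## A Missing proofs

We use four standard facts. Throughout, $\Gamma$ is a compact Lie group.

- **(F1)** A feature on a closed invariant subset of a metrizable $\Gamma$-space extends to the whole space (Tietze–Gleason [5, Ch. I]).
- **(F2)** A closed subgroup of $\mathrm{SO}(3)$ containing rotations of order at least 6 about two different axes equals $\mathrm{SO}(3)$. This follows from the classification of closed subgroups.
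- **(F3)** A metrizable free $\Gamma$-space is a principal bundle over its metrizable orbit space [5, Ch. II]. A fiber bundle with contractible fiber over a paracompact base has a section [9].
- **(F4)** Let $C_q$ act on $S^{2m-1}\subset\mathbb C^m$ by scalars, and let $\lambda$ be the line bundle associated with $\mathbb C(1)$. Then $K^0(S^{2m-1}/C_q)=\mathbb Z[\lambda]/(\lambda^q-1,(1-\lambda)^m)$ [1, §2.7].

*Proof of Lemma 1.* For $\mathrm{SO}(3)$, take $\tilde h=h$. For $\mathrm O(3)$, let $W^\pm$ be $W$ with $-I$ acting by $\pm1$. Writing $-x$ for $(-I)\cdot x$, put

$$\tilde h(x)=\big(h(x)+h(-x),\ h(x)-h(-x)\big)\in W^+\oplus W^-.$$

This is an $\mathrm O(3)$-feature that determines $h$. In both cases $f=D\circ\tilde h$ for an equivariant map $D$ on $\tilde h(X)$. Since $X$ is compact, $\tilde h$ is a quotient map onto a closed set. So $D$ is continuous, and it extends by (F1). ∎

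### A.1 Proofs for Section 3.1

**Lemma 2.** *Let $q=p^\nu$ and $U=\bigoplus_s\mathbb C(w_s)$, with no $w_s$ divisible by $q$. If $\sum_s\gcd(w_s,q)<m$, then every continuous $C_q$-equivariant map $S^{2m-1}\to U$ has a zero.*

*Proof.* A map without zeros gives a nowhere-zero section of $\bigoplus_s\lambda^{w_s}$. The Koszul complex of this section is exact, so $\prod_s(1-\lambda^{w_s})=0$ in K-theory. Substitute $\zeta=e^{2\pi\mathrm i/q}$ for $\lambda$. By (F4), $(1-\zeta)^m$ divides $\prod_s(1-\zeta^{w_s})$ in $\mathbb Z[\zeta]$.

Let $g=\gcd(w,q)<q$. Then $\zeta^w$ has prime-power order $q/g>1$, so $1-\zeta^w$ has norm $p$ in $\mathbb Q(\zeta^w)$. Since $[\mathbb Q(\zeta):\mathbb Q(\zeta^w)]=g$, its norm in $\mathbb Q(\zeta)$ is $p^g$. Taking norms gives $m\le\sum_s\gcd(w_s,q)$, a contradiction. ∎

*Proof of Theorem 1.*

**Step 1: the graphs.** Let $\Sigma=\{u\in\mathbb C^m\mid\sum_j|u_j|^{2q}=1\}$. Radial projection identifies $\Sigma$ equivariantly with $S^{2m-1}$. For $1\le j\le m$, put

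$$z_j=u_j\,(2+\bar u_j^{\,q})^{1/q},\qquad z_{m+j}=2^{1/q}e^{\mathrm i\pi/q}u_j.$$

We take the principal root, which is continuous because $|u_j|\le1$. All $|z_j|$ are less than 2, and $z_j^q+z_{m+j}^q=|u_j|^{2q}$. With $\zeta=e^{2\pi\mathrm i/q}$, we obtain

$$z_j(\zeta u)=\zeta z_j(u),\qquad\sum_{j=1}^{2m}z_j^q=1.\tag{2}$$

Fix distinct numbers $h_1,\dots,h_{2m}\in(1/4,1/2)$, and define

$$P(u)=\{(0,0),(0,-1)\}\cup\{(z_j/8,-h_j)\mid1\le j\le2m\}.$$

Some $u_j$ is nonzero, and the angle from $z_j$ to $z_{m+j}$ is then $(\pi-\arg(2+\bar u_j^{\,q}))/q\in(0,\pi)$. Hence $P(u)$ affinely spans $\mathbb R^3$.

The set $P(u)$ has no nontrivial isometry. Indeed, its diameter 1 is attained only by the pair $(0,0),(0,-1)$, and all other points are closer to the first of these. An isometry therefore fixes both, and so preserves heights. The heights are distinct, so it fixes every point.

Let $P'(u,\theta)$ be the image of $P(u)$ under $(z,h)\mapsto(e^{\mathrm i\theta}z/2,\ 2-h/2)$. Let $\mathcal G(u,\theta)$ be the graph on $P(u)\cup P'(u,\theta)$ that joins points at distance at most 2. It consists of two cliques and one bridge, from $a=(0,0)$ to $b=(0,2)$. The bridge has length 2, and all other edges have length at most 1. A rotation about a node that preserves its neighborhood must therefore preserve its clique, and so is trivial. Thus the graph is rotation-free, and its neighborhoods have full rank.

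Our family consists of the graphs with $u\in\Sigma$ and $\theta\in\{0,\pi/q\}$. The label is $\cos q\theta$.

**Step 2: the network of type $q$.** Realize $V_q$ as the harmonic homogeneous polynomials of degree $q$. Define the solid harmonic $Y:\mathbb R^3\to V_q$ by $\langle Y(\boldsymbol x),Q\rangle=Q(\boldsymbol x)$, and extend the pairing complex-linearly in $Q$. The first layer computes $A_i=\sum_{j\in\mathcal N_i}Y(\boldsymbol x_j-\boldsymbol x_i)$.

For $\boldsymbol x\neq0$, choose an orthonormal basis $\boldsymbol e_1,\boldsymbol e_2$ of $\boldsymbol x^\perp$, and set

$$Q_{\boldsymbol x}(\boldsymbol y)=(\boldsymbol y\cdot\boldsymbol e_1+\mathrm i\,\boldsymbol y\cdot\boldsymbol e_2)^q,\qquad B_{\boldsymbol x}(A,A')=\operatorname{Re}\big(\langle A,Q_{\boldsymbol x}\rangle\overline{\langle A',Q_{\boldsymbol x}\rangle}\big).$$

A change of basis multiplies $Q_{\boldsymbol x}$ by a phase and possibly conjugates it. So $B$ is well defined, continuous, and $\mathrm O(3)$-invariant. The second layer outputs

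$$\tfrac12\,128^q\sum_{j\in\mathcal N_i}\max\{\|\boldsymbol x_j-\boldsymbol x_i\|-1,0\}\,B_{\boldsymbol x_j-\boldsymbol x_i}(A_i,A_j).$$

Only the bridge contributes. With $Q(z,h)=z^q$, equation (2) gives $\langle A_a,Q\rangle=8^{-q}$ and $\langle A_b,Q\rangle=16^{-q}e^{\mathrm iq\theta}$. The outputs therefore sum to $\cos q\theta$.

**Step 3: the lower bound.** Fix a GNN as in part 2, and run it on $\mathcal G(u,0)$. Let $F(u)$ collect all components of nonzero weight of $\boldsymbol f_a^{(t)}$ and $\boldsymbol f_b^{(t)}$, for $1\le t<T$. By (2), $\mathcal G(\zeta u,0)=R_{2\pi/q}\,\mathcal G(u,0)$ node by node. So $F$ is continuous and $C_q$-equivariant.

All weights of $F$ lie in $\{1,\dots,q-1\}$. A summand of type $l<q$ contributes

$$\sum_{w=1}^l\gcd(w,q)\le\sum_{j=0}^{\nu-1}p^j\lfloor l/p^j\rfloor\le\nu l\le\tfrac\nu2(2l+1).$$

The total over both nodes is at most $\nu\sum_td_t<m$. Lemma 2 gives $u$ with $F(u)=0$. For this $u$, every feature at $a$ and $b$ is fixed by $C_\infty$.

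Now pass from $\mathcal G(u,0)$ to $\mathcal G(u,\theta)$. We claim that all features in the first cluster are unchanged, and all features in the second are rotated by $R_\theta$. This holds for the invariant inputs. Suppose it holds at layer $t$. The rotation $R_\theta$ fixes the bridge vector, $\boldsymbol f_a^{(t)}$, and $\boldsymbol f_b^{(t)}$. Hence every view in the first cluster is unchanged, and every view in the second is rotated by $R_\theta$. Equivariance gives the claim at layer $t+1$.

The outputs are invariant, so they agree for $\theta=0$ and $\theta=\pi/q$. ∎

*Proof of Corollary 1.* Keep the points and the bridge. Replace the cliques by fixed balanced binary trees rooted at $a$ and $b$, of height $k=\lfloor\log_2(2m+2)\rfloor$. Give each node its depth as input. An isometry preserves each cluster, because their diameters differ, and so is trivial. Step 3 applies without change.

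For the upper bound, use the hidden space $V_0\oplus V_1\oplus V_q$. The scalar channel stores the depth, so continuous functions of depth differences select parents and children. The first $k$ layers compute $\boldsymbol v_i=\boldsymbol x_i-\boldsymbol x_{\mathrm{root}}$ from the root downward. The next $k$ layers start from $A_i=0$ and apply $A_i\leftarrow\sum_{j\text{ child of }i}(Y(\boldsymbol v_j)+A_j)$. The pairings of $A_a$ and $A_b$ with $z^q$ are then as in Step 2, and the same output layer applies. ∎

### A.2 Proofs for Section 3.2

**Lemma 3.**

1. *Every metrizable free $\mathrm{SO}(3)$-space has a nowhere-zero feature in $V_2^{\oplus2}$.*
2. *Let $n=n_1n_2$ with coprime $n_1,n_2\ge2$, and let $E=\mathbb C(n_1)\oplus\mathbb C(n_2)$. Every metrizable free $C_n$-space has a nowhere-zero feature in $E^{\oplus2}$.*

*Proof.* Suppose the unit sphere $S$ of a $\Gamma$-representation $E$ has an equivariant self-map $\varphi$ of degree zero. Form the telescope $\mathcal T$ from copies $S\times[0,1]$ indexed by $j\ge0$, gluing $(y,1)$ in copy $j$ to $(\varphi(y),0)$ in copy $j+1$. Since $\varphi$ is null-homotopic, $\mathcal T$ is contractible.

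For a metrizable free $\Gamma$-space $X$, (F3) gives a section of $X\times_\Gamma\mathcal T\to X/\Gamma$. This is the same as an equivariant map $X\to\mathcal T$. Next, send $(y,t)$ in copy $j$ to

$$((1-t)y,\ t\varphi(y))\quad(j\text{ even}),\qquad(t\varphi(y),\ (1-t)y)\quad(j\text{ odd}).$$

These formulas respect the gluing, and define an equivariant map $\mathcal T\to E^{\oplus2}\setminus\{0\}$. It remains to find $\varphi$ in each case.

For part 1, view $V_2$ as the traceless symmetric $3\times3$ matrices. Let $\varphi(A)$ be the normalization of $A^2-\frac13\operatorname{tr}(A^2)I$. This matrix is nonzero, since three nonzero eigenvalues of equal modulus cannot sum to zero. The map $\varphi$ is even, and the antipodal map of $S^4$ has degree $-1$. Hence $\deg\varphi=0$.

For part 2, choose positive integers $r_1,r_2$ with $n_i\mid r_i$, $r_1\equiv1\pmod{n_2}$, and $r_2\equiv1\pmod{n_1}$. The normalization of $(z_1,z_2)\mapsto(z_1^{r_1},z_2^{r_2})$ is equivariant. Its degree $r_1r_2$ is divisible by $n$.

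The action is free where $z_1z_2\ne0$, so there is a closed ball with $n$ disjoint translates. Alter the map inside this ball, keeping its boundary values, so that the degree changes by $-r_1r_2/n$. Copy the alteration equivariantly to the other translates. Since $C_n$ preserves orientation, the new map has degree zero. ∎

For the next lemma, assume the hypotheses of Theorem 2. As $L'+1$ is not a prime power, $L'\ge5$. As $(L',2L']$ contains a power of two, $l<2L'$.

**Lemma 4.** *There is a feature $\kappa:X\to U:=V_2^{\oplus2}\oplus V_{L'}^{\oplus4}$ such that, for every $x$:*

1. *The stabilizer of $\kappa(x)$ is conjugate to a subgroup of $D_\infty$.*
2. *If $C_n$ fixes $(f(x),\kappa(x))$ for some $n>L'$, then so does $C_\infty$.*

*Proof.* Take the $V_2^{\oplus2}$ component from Lemma 3. A nonzero traceless symmetric matrix has a simple eigenvalue, whose eigenline is preserved by the stabilizer. This gives part 1. We now construct the other component.

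**The sets where symmetry must be broken.** For $L'<n\le l$, fix a unit vector $v_n\in V_l[n]$. Its stabilizer $H_n$ in $D_\infty$ is generated by $C_n$ and a flip $\tau$. Put

$$X_n=f^{-1}(V_l[0]+\mathbb R_{>0}v_n),\qquad Z=\mathrm{SO}(3)\cdot V_l[0],\qquad X^\circ=f^{-1}(V_l\setminus Z).$$

The set $X_n$ is $H_n$-invariant, and $Z$ is closed. For $x\in X_n$, the nonzero vector $f(x)$ is fixed by $C_n$, where $n\ge6$. By (F2), the vertical axis is its only symmetry axis of order at least 6. This has two consequences.

- We have $f(x)\notin Z$. Thus $X_n=X^\circ\cap f^{-1}(V_l[0]+\mathbb R_{\ge0}v_n)$ is closed in $X^\circ$.
- If $x\in X_n$ and $gx\in X_{n'}$, then $g\in D_\infty$. Since $D_\infty$ preserves the weight spaces, $n=n'$ and $g\in H_n$.

**A feature on $X_n$.** Since $n$ is not a prime power, we can write $n=n_1n_2$ with coprime factors $2\le n_i\le n/2<L'$. Let $E=V_{L'}[n_1]\oplus V_{L'}[n_2]$. Lemma 3 gives a nowhere-zero $C_n$-feature $\eta:X_n\to E^{\oplus2}$.

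The maps $\eta^\pm(x)=\eta(x)\pm\tau\eta(\tau x)$ are $C_n$-equivariant and have no common zero. They satisfy $\eta^\pm(\tau x)=\pm\tau\eta^\pm(x)$. Since $\tau$ is conjugate-linear on $E$, the map

$$\eta_n=(\eta^+,\mathrm i\eta^-):X_n\to E^{\oplus4}\subset V_{L'}^{\oplus4}$$

is $H_n$-equivariant. None of its values is fixed by $C_n$.

**Extension to $X$.** The sets $\mathrm{SO}(3)\cdot X_n$ are disjoint and closed in $X^\circ$. On them, the formula $gx\mapsto g\eta_n(x)$ is well defined by the second consequence above. It is continuous because $\mathrm{SO}(3)\times X_n\to\mathrm{SO}(3)\cdot X_n$ is a closed map. By (F1), it extends to a feature $\hat\eta$ on $X^\circ$.

Define the $V_{L'}^{\oplus4}$ component of $\kappa$ to be

$$\operatorname{dist}(f(x),Z)\,\frac{\hat\eta(x)}{1+\|\hat\eta(x)\|}$$

on $X^\circ$, and zero elsewhere. This is a feature on $X$.

Finally, suppose $C_n$ fixes $(f(x),\kappa(x))$ with $n>L'$. All weights of $U$ are below $n$, so $C_\infty$ fixes $\kappa(x)$. Suppose it does not fix $f(x)$. Since $2n>l$, we then have $n\le l$ and $f(x)\in V_l[0]\oplus V_l[n]$, with nonzero second component. So $R_\theta x\in X_n$ for some $\theta$. But $C_n$ fixes $\kappa(R_\theta x)=R_\theta\kappa(x)$, contrary to the construction. ∎

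Next, let $E$ and $W$ be representations of $\Gamma$. For $y,y'\in E$, define

$$r(y,y')=\dim\{\phi(y)-\phi(y')\mid\phi:E\to W\text{ a feature}\}.$$

By (F1), $\phi(y)$ can be any vector fixed by the stabilizer $\Gamma_y$, and values on different orbits can be prescribed independently. Therefore

$$r(y,y')\ge\dim W^{\Gamma_y}\ \text{ if }y'\notin\Gamma y,\qquad r(y,gy)=\dim\,(1-g)W^{\Gamma_y}.\tag{3}$$

**Lemma 5.** *Let $c\ge1$, and let $\mathcal M$ be a finite set of linear subspaces of $E\times E$. There is a feature $\psi:E\to W^{\oplus c}$ such that $\psi(y)\ne\psi(y')$ whenever $(y,y')\in M\in\mathcal M$ and $c\,r(y,y')>\dim M$.*

*Proof.* Let $\mathcal P_k$ be the space of equivariant polynomial maps $E\to W$ of degree at most $k$. Let $r_k(y,y')$ be the rank of $\phi\mapsto\phi(y)-\phi(y')$ on $\mathcal P_k$. Polynomial approximation and averaging over $\Gamma$ show that $r_k(y,y')=r(y,y')$ for large $k$. For each $\rho\le\dim W$, the algebraic sets $\{r_k<\rho\}$ decrease with $k$, so they stabilize. Hence a single space $\mathcal P=\mathcal P_k$ attains $r$ at every pair.

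For $M\in\mathcal M$, consider the semialgebraic set

$$\{(y,y',\psi)\in M\times\mathcal P^c\mid c\,r(y,y')>\dim M,\ \psi(y)=\psi(y')\}.$$

Its nonempty fibers over $M$ have dimension $c\dim\mathcal P-c\,r(y,y')<c\dim\mathcal P-\dim M$. So the set has dimension less than $\dim\mathcal P^c$. Choose $\psi$ outside the projections of these finitely many sets. ∎

*Proof of Theorem 2.* Let $E=V_l\oplus U$ and $W=V_1\oplus V_2\oplus V_{L'}$. For $n\le n'$ in $\{1,\dots,L',\infty\}$, put

$$M_{n,n'}=\{((v,w),(v',w))\mid v\in V_l^{C_n},\ v'\in V_l^{C_{n'}},\ w\in U^{C_n}\}.$$

Write $s=\lfloor L'/n\rfloor$. Since $l<2L'$, we have $\lfloor l/n\rfloor\le2s+1$. Therefore

$$\dim M_{n,n'}\le2(4s+3)+6(2s+1)=20s+12.$$

Take $\psi$ from Lemma 5 for these subspaces, with $c=53$. We show that $h=(\kappa,\psi(f,\kappa))$ determines $f$.

Suppose $\kappa(x)=\kappa(x')$ and $f(x)\ne f(x')$. By Lemma 4(1), we may rotate both points so that the stabilizer of $\kappa(x)$ lies in $D_\infty$. Put $y=(f(x),\kappa(x))$ and $y'=(f(x'),\kappa(x'))$. By Lemma 4(2), their stabilizers meet $C_\infty$ in $C_n$ and $C_{n'}$, with $n,n'\in\{1,\dots,L',\infty\}$. We may assume $n\le n'$, so $(y,y')\in M_{n,n'}$.

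Let $H\subset D_\infty$ be the stabilizer of $y$. On each plane $V_{L'}[jn]$ with $1\le j\le s$, it acts trivially or through a single reflection. So it fixes a nonzero vector in each of these planes. We bound $r=r(y,y')$ using (3). If $y'=gy$, then $g$ fixes $\kappa(x)$ and so lies in $D_\infty$. This leaves three cases.

- *The orbits differ.* The group $H$ also fixes $V_2[0]$, so $r\ge s+1$.
- *We have $y'=R_\theta y$ for some $\theta$.* Then $n$ is finite, $s\ge1$, and $e^{\mathrm in\theta}\ne1$. The map $1-R_\theta$ is injective on $V_{L'}[jn]$ unless $e^{\mathrm ijn\theta}=1$. That happens for at most half of the indices $1\le j\le s$. So $r\ge\lceil s/2\rceil$.
- *We have $y'=gy$ for a flip $g$, and the previous case fails.* Then $H$ contains no flip, so $H=C_n$. It fixes $V_1[0]$ and all $s$ planes pointwise, and $g$ acts nontrivially on each of them. So $r\ge s+1$.

In every case $r\ge\max\{1,s/2\}$. Thus $\dim M_{n,n'}\le40r+12<53r$, and $\psi(y)\ne\psi(y')$.

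The dimension of $h$ is $114L'+491\le114l+377$. This is at most $82(2l+1)$ because $l\ge6$. ∎

*Proof of Proposition 1.* Let $f:X\to V$ be the feature. The scalar channel records the degree $\delta\le\Delta$, so we may treat each $\delta$ separately. Apply Lemma 5 with

$$\Gamma=\mathrm{SO}(3)\times S_\delta,\quad E=(\mathbb R^3)^\delta\oplus V,\quad W=V_1,\quad\mathcal M=\{E\times E\},\quad c=d+3\Delta+1,$$

where $S_\delta$ permutes the $\delta$ vectors and acts trivially on $V$ and $W$. For a view $x$, let $y\in E$ list its relative positions, followed by $f(x)$. Then $h(x)=\psi(y)$ does not depend on the order of the list, and $h$ is a feature.

Suppose $f(x)\ne f(x')$. Since the graphs are rotation-free, $\Gamma_y\subset\{1\}\times S_\delta$, so $W^{\Gamma_y}=V_1$. If $y'=(g,\sigma)y$, then $g\ne1$, and $1-g$ has rank two on $V_1$. So (3) gives $r(y,y')\ge2$ whether or not the orbits differ. Since $2c>\dim(E\times E)$, we conclude that $h(x)\ne h(x')$. ∎

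### A.3 Proof for Section 3.3

*Proof of Theorem 3.*

**Upper bounds.** Enlarge the family so that it is $\mathfrak G$-invariant. It remains compact and rotation-free. By induction on $t<T$, we construct new features $\tilde{\boldsymbol f}_i^{(t)}$ and continuous equivariant decoders $D_t$ such that $D_t(\tilde{\boldsymbol f}_i^{(t)})=\boldsymbol f_i^{(t)}$ on the family. At $t=0$, use the inputs and the identity map.

Let $X$ be the set of views that occur at layer $t$ of the new network. It is a compact metrizable $\mathfrak G$-space. The group $\mathrm{SO}(3)$ acts freely on it, because a view contains the multiset of relative positions. Applying $D_t$ to each feature in a view, and then applying $\Phi_t$, defines a feature $f:X\to V^{(t+1)}$.

In part 1, apply Theorem 2 to each irreducible component of $f$ of type above $L'$, and keep the other components. In part 2, apply Proposition 1. This gives an $\mathrm{SO}(3)$-feature of type at most $L'$ that determines $f$. Its dimension is at most $82d$ or $3d+9\Delta+4$, respectively.

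Lemma 1 now gives $\tilde h$ and $D_{t+1}$, at the cost of a factor $\gamma$. Extend $\tilde h$ to all views by (F1), and use it as the next layer. The last layer decodes and applies $\Phi_{T-1}$. The depth and the outputs are unchanged.

**Lower bounds.** A fixed scalene triangle is rotation-free. Give its nodes arbitrary inputs in $[0,1]^d$, and consider the two-layer GNN that copies them to the output. The hidden layer of any network reproducing it gives a continuous injection $[0,1]^{3d}\to\mathbb R^{3N}$. By invariance of domain, $N\ge d$.

In part 2, the remaining bound is trivial for $\Delta\le3$. Otherwise, apply Theorem 1 with $q=p^\nu$ and $m=\lfloor(\Delta-2)/2\rfloor$. The network of Theorem 1(1) has type $q\le L$ and feature dimension $2q+1\le d$. A network of type at most $L'<q$ reproducing it has one hidden layer and separates opposite labels. Hence $N\ge m/\nu\ge(\Delta-3)/(2\nu)$. ∎
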